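# Finding the Closest Phylogenetic Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horizontal transfer and hybridization create cycles in the tree of life. Given noisy distances between $n$ species, we look for a weighted undirected graph with at most $k$ independent cycles (reticulations) whose shortest-path distances are closest to the data.

For every fixed $k$, we give a randomized polynomial-time constant-factor approximation algorithm for net additive ($\ell_1$) distortion. More generally, for fixed $k$ and a fixed integer $p$, we reduce the $\ell_p$ problem to finding the closest ultrametric, losing a factor $O(k^{4/p})$. For $\ell_\infty$ distortion and fixed $k$, we obtain an absolute constant ratio in polynomial time for level-$k$ networks, whose total number of reticulations is unbounded.

*Keywords:* phylogenetic network, ultrametric, approximation algorithm, numerical taxonomy

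## 1. Introduction

A *network* on a set $V$ of species is a connected undirected graph with non-negative edge lengths, together with a map from $V$ to its vertices. Parallel edges are allowed. We write $N_{xy}$ for the shortest-path distance between species $x$ and $y$ in a network $N$. The *reticulation number* of $N$ is the number of edges outside a spanning tree. The network has *level* at most $k$ if each of its blocks (biconnected components) has reticulation number at most $k$. Networks with no reticulations give exactly the tree metrics, which include the ultrametrics.

Di Summa, Pritchard and Sanità [1] list several reasons why molecular distances fail to form an ultrametric. Random mutation and sampling can be treated as noise, and unequal rates of evolution can be handled by fitting a general tree. Their last reason, horizontal transfer, is different, because the underlying history is then not a tree. Biologists model such histories by networks [2]. We show that a bounded number of reticulations costs only a constant factor in approximability compared with ultrametrics.

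### 1.1. Problem description

The input is an integer $k\ge1$ and a symmetric non-negative integer matrix $d$ on $V$ with zero diagonal. The triangle inequality need not hold. Let $n=|V|$. The $\ell_p$ *distortion* of $N$ is $\|N-d\|_p$, with the norm taken over ordered pairs. We minimize it over one of two classes:

- networks with reticulation number at most $k$;
- networks of level at most $k$.

The minimum is denoted by $\mathrm{OPT}$. We assume $k\le n^2$, since the complete graph realizes every metric on $V$. Constants in $O(\cdot)$ may depend on $p$, but not on $k$.

### 1.2. Our results and techniques

**Theorem 1.** *Fix an integer $p\ge1$, and suppose that the closest ultrametric under $\ell_p$ distortion has a polynomial-time $\alpha$-approximation algorithm. Then a randomized algorithm finds, with probability at least $1/2$, a network with at most $k$ reticulations whose $\ell_p$ distortion is $O(k^{4/p}\alpha)$ times the minimum for such networks. Its running time is $n^{O(k^2)}$ times a polynomial in the input size.*

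One can take $\alpha=O(1)$ for $p=1$ [3], and $\alpha=O((\log n\log\log n)^{1/p})$ for every fixed $p$ [4]. For fixed $k$, we thus get a constant ratio for additive distortion and ratio $O(\sqrt{\log n\log\log n})$ for $\ell_2$ distortion.

**Theorem 2.** *A deterministic algorithm with the same running time finds a network of level at most $k$ whose $\ell_\infty$ distortion is within an absolute constant factor of the minimum for such networks.*

A network with $k$ reticulations consists of a *core* of $O(k)$ paths, with trees hanging from it. We can enumerate the cores, so the problem is to decide where each species is attached. For trees, one well-chosen row of $d$ supplies the information needed to reduce to ultrametrics [5]. In a network, the few species near a reticulation can affect many distances, and their own rows can be the noisiest. We therefore use $O(\log n)$ scales, each with its own *landmark* species.

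Enumerating all these landmarks would take quasi-polynomial time, so we sample them. The obstacle is that noise can make a stretch of the core look like a hanging tree. We prove that such stretches can be detached from the core of an optimal network at small total cost. Afterwards, the attachment depths of most species can be estimated from the data, and each scale needs only a bounded number of guesses. One call to the ultrametric algorithm and one linear program complete the network.

### 1.3. Related work

Farach, Kannan and Warnow [6] find the closest ultrametric under $\ell_\infty$ distortion exactly. Agarwala et al. [5] reduce trees to ultrametrics, and their rooting argument is our first step. The general $\ell_p$ bound is due to Ailon and Charikar [4]. Cohen-Addad et al. [3] give a constant ratio for $\ell_1$, which is APX-hard already for trees. The paper [1] treats multiplicative and non-contractive variants for ultrametrics.

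Work on shortest-path distances in networks has concentrated on exact data. Level-1 metrics can be recognized in polynomial time [7], and [8, 9] study when distances determine a network. Neighbor-Net [10] and the algorithm of Roch and Wang [11] use a different model, circular split networks, and have recovery guarantees. We know of no earlier approximation ratio for either of our two classes with $k\ge1$.

We use the labeling relaxation of Kleinberg and Tardos [12], rounded by exponential clocks as in [13]. Section 3.3 adapts the successive sampling of Mettu and Plaxton [14]. Lemma 5 is an elementary $\ell_\infty$ coreset, in the spirit of [15].

## 2. Rooted networks and their cores

Regard edges as line segments. In a network with a root, the *depth* $h(z)$ of a point $z$ is its distance from the root. The *product* of two species is
$$g_{xy}=\tfrac12\big(h(x)+h(y)-N_{xy}\big).$$

We keep rooted networks in a standard form. By adding edges of length zero, make the species distinct leaves other than the root. Subdivide each edge at its deepest point, so that its length is the difference between the depths of its ends. Direct each edge towards the end that Dijkstra's algorithm scans later. This orientation is acyclic, and the root is its only source. Call a vertex of in-degree at least two a *merge*. The number of merges is at most the reticulation number.

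Conversely, any depths that vanish at the root and do not decrease along edges define a rooted network. Adding up edge lengths shows that, for $x\ne y$,
$$g_{xy}=\max_{\pi}\Big(\sum_{\pi\text{ turns downward at }z}h(z)\;-\sum_{\pi\text{ turns upward at }z}h(z)\Big),\tag{1}$$
where $\pi$ ranges over the simple $x$–$y$ paths. Upward turns occur only at merges.

For a species $o$, define the *data products* $\gamma_{xy}=\frac12(d_{ox}+d_{oy}-d_{xy})$. If a rooted network has $h(x)=\gamma_{xx}$ for all $x$, then $N-d=2(\gamma-g)$. All the networks that we output will have these depths.

**Lemma 3.** *For either class and $1\le p\le\infty$, we can list in polynomial time triples $(o,E,\mathcal D)$, where $\mathcal D$ is a set of $n^{O(1)}$ numbers containing $0$, so that one triple has the following property. Some rooted network of the class has $h(x)=\gamma_{xx}$ for all $x$, has all its products in $\mathcal D$, and satisfies $\|g-\gamma\|_p\le3E\le6\,\mathrm{OPT}$.*

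*Proof.* In an optimal network, delete the parts that lie on no simple path between species. Replace each block with only two attachment vertices by an edge, and suppress vertices of degree two. There remain at most $kn$ reticulations and $O(kn)$ edges.

Once the graph and its shortest paths are fixed, the least $\ell_\infty$ distortion is the value of a linear program with coefficients $0,\pm1$ and integer right-hand sides. Hence $\mathrm{OPT}$ is zero or lies between $2^{-\mathrm{poly}(n)}$ and $n^2\max d$. We try zero and the powers of two in the corresponding range, so we may assume $\mathrm{OPT}\le E\le2\,\mathrm{OPT}$.

Following [5], let $o$ have the row of least norm in $N-d$, and root the network there. Give each $x$ depth $d_{ox}$, either by adding a pendant edge or by moving $x$ along a shortest path to the root. This changes $N_{xy}$ by at most $|N_{ox}-d_{ox}|+|N_{oy}-d_{oy}|$, so the distortion becomes at most $3\,\mathrm{OPT}$.

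Put $0$ and the entries of $\gamma$ in $\mathcal D$. This suffices if $E=0$. Otherwise let $\xi=E/((kn+1)n^2)$, and add all multiples of $\xi$ within $3E$ of an entry of $\gamma$. In standard form, round the depth of every non-species vertex down to a multiple of $\xi$. By (1), each off-diagonal product becomes a multiple of $\xi$ and changes by at most $E/n^2$. □

The *core* $\Gamma$ consists of the root and all directed paths from the root to merges. The rest of the network consists of trees hanging from the core. The *position* $\theta_x\in\Gamma$ is the point at which the tree containing $x$ hangs.

With at most $k$ reticulations, the core consists of $O(k)$ directed paths, called *arcs*, that meet only at their ends. We regard a one-point core as an arc of length zero.

**Lemma 4.** *Given $\mathcal D\ni0$, we can list $2^{O(k^2)}|\mathcal D|^{O(k)}$ pairs $(\Gamma,P)$, where $\Gamma$ has at most $k$ reticulations and $P$ consists of $O(k|\mathcal D|)$ points of $\Gamma$, with the following property. Suppose that a rooted network has at most $k$ reticulations and all its products are in $\mathcal D$. Then the depths of its core vertices can be changed, without changing any product, so that for some listed pair its core is $\Gamma$ and all positions lie in $P$.*

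*Proof.* Prune hanging branches without species and suppress vertices of in-degree and out-degree one. Every vertex outside the core is a species or the lowest common ancestor of two species, so its depth is in $\mathcal D$. The same conclusion holds for an interior vertex of an arc other than the last one. Indeed, its depth is the product of a species hanging there and a species hanging at the next interior vertex.

Keep these depths and that of the root fixed, and treat the remaining $O(k)$ depths as variables. Require that depths do not decrease along edges. For each pair $x,y$, require that every expression in (1) is at most $g_{xy}$, with equality for one current shortest path. This defines a non-empty polyhedron in the non-negative orthant. Move to one of its vertices.

A simple path turns at no more than two vertices that are not ends of arcs. So each constraint has coefficients $0,\pm1$, and its right-hand side is a signed sum of at most three elements of $\mathcal D$. We enumerate the shapes of the core and all nonsingular square systems of this form, keeping the solutions that do not decrease along edges. Contract edges of length zero in the core. Let $P$ consist of the variable vertices and all points whose depth is in $\mathcal D$. □

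Write $\Gamma(z,u)$ for distance in the core, and put $G(z,u)=\frac12(h(z)+h(u)-\Gamma(z,u))$. The function $G$ is 1-Lipschitz in each argument, and $G(z,u)\le G(z,z)=h(z)$. We have $g_{xy}\ge G(\theta_x,\theta_y)$, with equality when $\theta_x\ne\theta_y$. Consequently,
$$\min\{g_{xy},h(\theta_x)\}=G(\theta_x,\theta_y).\tag{2}$$

Let $A$ be an arc with depth range $[a,a']$, and let $A(s)$ be its point of depth $s$. If $u\in A$, then
$$G(A(s),u)=\min\{s,h(u)\}.\tag{3}$$
If $u$ is not interior to $A$, then a path from $A(s)$ to $u$ passes through an end of $A$. Hence, for some $v\in[a,a']$,
$$G(A(s),u)=G(A(a),u)+(s-v)_+.\tag{4}$$
For $s<v$, every shortest path runs up to the top of $A$. For $s\ge v$, some shortest path runs down to its bottom.

**Lemma 5.** *Let $Z$ be a non-empty finite subset of an arc. There are a set $Z'\subseteq Z$ of at most four points, and a union $J\supseteq Z$ of two intervals with ends in $Z'$, such that for all $u,u'\in\Gamma$ and $z\in J$,*
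$$|G(z,u)-G(z,u')|\le3\max_{z'\in Z'}|G(z',u)-G(z',u')|.$$

*Proof.* Identify points with their depths. Let $z_1,z_4$ be the extremes of $Z$, and let $z_2\le z_3$ be the points of $Z$ nearest to $(z_1+z_4)/2$ on either side. Take $J=[z_1,z_2]\cup[z_3,z_4]$. Put $f=G(\cdot,u)-G(\cdot,u')$ and $M=\max_i|f(z_i)|$.

By (3) and (4), $f$ is monotone, concave or convex. The monotone case is immediate, and the other two are symmetric, so let $f$ be concave. Then $f\ge-M$ on $J$. For $z\in[z_1,z_2]$, write $z_2=\beta z+(1-\beta)z_4$ with $\beta\ge1/2$. Concavity gives $f(z)\le(2-\beta)M/\beta\le3M$. The other interval is symmetric. □

## 3. Approximation for $\ell_p$ distortion

We describe one trial of the algorithm. To *guess* an object means to choose it at random among the possibilities. The analysis conditions on the success of all earlier choices.

First guess the objects of Lemmas 3 and 4. There is then a *reference network*, unknown to the algorithm, with core $\Gamma$ and positions $\theta_x\in P$. Its errors $e=\gamma-g$ satisfy $\|e\|_p\le6\,\mathrm{OPT}$.

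Let $k'=O(k)$ be the number of arcs. Assign each species to one arc that contains its position. It is a *member* of that arc and an *outsider* for the others. Put
$$s_x=h(\theta_x),\qquad \nu(x)=\sum_y|e_{xy}|^p.$$
For $0<w\le n$, let $\nu_{[w]}$ be the $\lceil w\rceil$-th largest value of $\nu$. If $w$ ranges over a sequence in which each term is at least twice the previous one, then
$$\sum_w w\,\nu_{[w]}\le2\sum_w\int_{w/2}^w\nu_{[z]}\,dz\le2\|e\|_p^p.\tag{5}$$

### 3.1. Detaching parts of the core

Fix an arc $A$ that has members, with depth range $[a,a']$. For an outsider $y$, let $v_y$ be the number in (4) for $u=\theta_y$. Let $\tau$ be the least $s\in[a,a']$ such that
$$\#\{\text{members }x:s_x>s\}\le\#\{\text{outsiders }y:v_y\le s\}.$$
Let $m$ count the members with $s_x\ge\tau$, and let $m^\circ$ count those with $s_x>\tau$. Call an outsider *early* if $v_y<\tau$. The minimality of $\tau$ shows that $m\ge1$ and that at most $m$ outsiders are early.

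We construct sizes $j_i$, depths $c_i$ and members $b_i$ satisfying
$$a<c_i\le s_{b_i}<\tau,\qquad\nu(b_i)\le\nu_{[j_i/8]}.\tag{6}$$
Let $j_0=8m$. If fewer than $j_0$ members have $s_x>a$, set $c_0=c_1=a$ and $r=1$, and stop. Otherwise let $c_0$ be the $j_0$-th largest value of $s_x$ over members. One of the corresponding $j_0$ members satisfies (6), because fewer than $2m$ are excluded. Call it $b_0$.

In step $i\ge1$, sort the species $y$ by decreasing $\gamma_{b_{i-1}y}$, and let $T(j)$ consist of the first $j$. Call $j\le n$ *admissible* if $j\in\{2j_{i-1},4j_{i-1},8j_{i-1},\dots\}$. Let $c_i$ be the largest $c\in(a,c_{i-1}]$ such that, for some admissible $j$, the set $T(j)$ contains at least $j/2$ members with $s_y\ge c$.

- If there is no such $c$, set $c_i=a$ and $r=i$, and stop.
- Otherwise let $j_i$ be such a size, put $W_i=T(j_i)$, and draw $b_i$ uniformly from $W_i$.

For $1\le i\le r$, let $q_i$ be the $4j_{i-1}$-th largest value of $s_x$ over members, or $a$ if there are fewer members. For a member $y$, put
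$$f_i(y)=\big(\min\{s_y,c_{i-1},q_i\}-c_i\big)_+.$$

**Lemma 6.** *With probability $n^{-O(1)}$, the algorithm produces the sets $W_1,\dots,W_{r-1}$ of a run of this construction in which every $b_i$ satisfies (6). For such a run,*
$$\sum_{i=1}^r j_{i-1}\sum_{\text{members }y}f_i(y)^p=O(\|e\|_p^p).$$

*Proof.* The algorithm needs no depths. It guesses $m$ and $b_0$, and for each size $2^lj_0\le n$ it guesses whether that size is used. In $W_i$, at least $j_i/2$ members have $s_y\ge c_i$. At most $m+j_i/8\le j_i/4$ of them violate (6). Thus each of the at most $\log_2n$ draws succeeds with probability at least $1/4$.

If the construction stops at once, the sum is zero. Otherwise fix $i$, and write $b=b_{i-1}$ and $\rho_y=\min\{\gamma_{by},c_{i-1}\}$. For a member $y$, (2) and (3) give $\min\{g_{by},c_{i-1}\}=\min\{s_y,c_{i-1}\}$. For an outsider that is not early, (4) gives $g_{by}\le a$.

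By the choice of $c_i$, each admissible $T(j)$ therefore contains at least $j/2-m\ge j/4$ species with $\rho_y\le c_i+|e_{by}|$. It follows that every $y\notin T(j)$ has $\rho_y\le c_i+e_{[j/4]}$, where $e_{[l]}$ denotes the $l$-th largest of the numbers $|e_{by}|$. Grouping the species by their ranks in $(j,2j]$, and arguing as in (5), we get
$$\sum_{\text{members }y\notin T(2j_{i-1})}\big(\min\{s_y,c_{i-1}\}-c_i\big)_+^p
=O\Big(\nu(b)+\sum_j j\,e_{[j/4]}^p\Big)=O(\nu(b)).$$

Either $f_i$ vanishes, or it takes its maximum on at least $4j_{i-1}$ members. Omitting $2j_{i-1}$ species therefore loses at most half of $\sum_yf_i(y)^p$. So this sum is $O(\nu(b_{i-1}))$. Now apply (6) and (5). □

We use these depths to modify the reference network. Let $I=\bigcup_{i=1}^r(c_i,q_i]$. For each component $(c,q]$ of $I$, hang a new path from $A(c)$ down to depth $q$. Move every tree that hangs from $A$ at a depth in $(c,q]$ to the point of equal depth on the new path. Do this for all arcs simultaneously.

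The core and the depths of the species are unchanged, and we keep the assignment of members to arcs. For a member $y$ of $A$, the new position has depth $\operatorname{up}(s_y)$, where $\operatorname{up}(s)$ is the largest number at most $s$ outside $I$. This position is in $P$, since each $c_i$ equals $a$ or some $s_x$. Only members with $a<s_y<\tau$ move.

**Lemma 7.** *The modified network has error $O(k^{1/p}\,\mathrm{OPT})$. In it, each arc with members has the following properties.*

1. *At least $m^\circ$ outsiders have $v_y\le\tau$.*
2. *For every real $w>m$ there is an index $i^*\in\{1,\dots,r\}$, non-decreasing in $w$, such that fewer than $32w$ members have $s_x>c_{i^*}$. If $i^*<r$, then $|W_{i^*}|>8w$, and at least half of $W_{i^*}$ consists of members with $s_x\ge c_{i^*}$.*

*Proof.* In this proof, $s$, $v$ and $\theta$ denote the original values.

*The error.* Suppose that $s_y$ lies in a component $(c,q]$, and put $\delta_y=s_y-c$. Let $l$ be the first index with a non-empty interval in this component. Then $q=q_l$. For $s\in(c,s_y]$, the first $i$ with $s\in(c_i,q_i]$ satisfies $s\le c_{i-1}$. This holds because the $q_i$ do not increase and $q_1\le c_0$. Hence $\delta_y\le\sum_{i\ge l}f_i(y)$. As the $j_i$ grow geometrically, Hölder's inequality gives
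$$j_{l-1}\delta_y^p=O\Big(\sum_i j_{i-1}f_i(y)^p\Big).\tag{7}$$

For members $x,y$ of the same arc with $s_x\ge s_y$, the product changes only if $y$ moves and $s_x>q$. It then changes by $\delta_y$, and there are fewer than $4j_{l-1}$ such $x$.

Now let $x,y$ be members of different arcs. If $y$ moves and $x$ is not early for its arc, then the new position of $y$ lies on every shortest $\theta_x$–$\theta_y$ path. This move reduces depth and distance in the core equally, so it preserves the product. The same is true if both species make such a move. Perform these moves first. Any remaining move changes the product by at most its length.

Each $\delta_y$ is therefore charged for at most $4j_{l-1}+m\le5j_{l-1}$ partners. Summing (7) and applying Lemma 6 to each arc proves the error bound.

*Property 1.* It held originally. Suppose that an outsider $z$ with $v_z\le\tau$ moves along its arc $B$. Take a shortest path from $A(\tau)$ to $\theta_z$ that runs down $A$. If it enters $B$ from the top, it contains the new position of $z$, so $z$ still qualifies.

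Otherwise it passes through the positions of the $m_B$ members of $B$ with $s_x\ge\tau_B$. These do not move, and they all qualify. The path also contains the positions of the $m$ members of $A$ with $s_x\ge\tau$, which are therefore early for $B$. Hence $m_B\ge m\ge m^\circ$.

*Property 2.* Let $i\le r$ be the largest index with $j_{i-1}\le8w$. Let $i^*\ge i$ be the largest index with $c_{i^*}=\operatorname{up}(c_i)$. Both are non-decreasing in $w$. Fewer than $4j_{i-1}\le32w$ members have $s_x>q_i$, and all the others have $\operatorname{up}(s_x)\le c_{i^*}$. If $i^*<r$, then $j_{i^*}\ge j_i>8w$. Finally, $c_{i^*}\notin I$, so $s_x\ge c_{i^*}$ implies $\operatorname{up}(s_x)\ge c_{i^*}$. □

For the rest of Section 3, the symbols $g,e,\nu,\theta,s,v$ refer to the modified network.

### 3.2. Estimating the depths of positions

Let $K=16^p$ and $n_t=K^t$, and let $L$ be least with $n_L>n$. We call $t=0,\dots,L-1$ the *scales*. Put
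$$\sigma=\lceil24Kk'\ln(48Kk')\rceil,\qquad\delta=\frac1{2(1+34k'+\sigma)},\qquad w_t=\delta n_t.$$
We need tolerances $\varepsilon_t$ such that
$$\nu_{[w_t]}\le w_t\varepsilon_t^p,\qquad4^3\varepsilon_{t+1}\le\varepsilon_t\le4^5\varepsilon_{t+1}\quad(t+1<L\text{ in the latter}).\tag{8}$$

If $e=0$, take them all to be zero. Otherwise put $a_t=(n_t^2\nu_{[w_t]}/w_t)^{1/p}$. Round $\max_{t'}a_{t'}4^{-|t-t'|}$ up to a power of four, and divide it by $4^{4t}=n_t^{2/p}$ to obtain $\varepsilon_t$. Then (8) holds, and (5) gives $\sum_tn_t^2\varepsilon_t^p=O(\sum_ta_t^p)=O(\delta^{-2}\|e\|_p^p)$. Thus
$$F:=\Big(\|e\|_p^p+\sum_tn_t^2\varepsilon_t^p\Big)^{1/p}=O(k^{4/p}\,\mathrm{OPT}).\tag{9}$$
There are polynomially many choices for $\varepsilon_0$ and three for each later term, so the algorithm guesses the sequence. Set $\varepsilon_L=0$.

Call $b$ *clean* at scale $t$ if $\nu(b)\le\nu_{[w_t]}$. Fewer than $w_t$ species are not clean. A clean $b$ has $|e_{bx}|>\varepsilon_t$ for at most $w_t$ species $x$.

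**Lemma 8.** *With probability $n^{-O(k)}$, we obtain functions $\eta_t$ such that, at every scale $t$, all but at most $34k'w_t$ species satisfy $|\eta_t(x)-s_x|\le2\varepsilon_t$.*

*Proof.* We use two lower bounds on $s_x$, both valid for all species $x$.

First, let $b$ be a member of $A$ and let $c\le s_b$. By (2) and (3),
$$\min\{g_{bx},c\}\le s_x,\tag{10}$$
with equality for the members of $A$ with $s_x\le c$.

Second, the triangle inequality gives
$$G(\theta_b,\theta_x)+G(\theta_z,\theta_x)-G(\theta_b,\theta_z)\le s_x.\tag{11}$$
If $z$ is an outsider with $v_z\le s_b$, then (3) and (4) give equality for the members with $s_x\ge s_b$.

We evaluate these bounds using (2), with $\gamma$ in place of $g$. Let $\eta_t(x)$ be the maximum of zero and the bounds selected below. For each arc with members and each scale, guess which case applies.

*Case 1: $w_t\le m^\circ$.* Let $b$ minimize $\nu$ among the members with $s_b\ge\tau$. Let $z$ minimize $\nu$ among the outsiders with $v_z\le\tau$. Both sets have at least $w_t$ elements, by Lemma 7, so $b$ and $z$ are clean. Use (11), and use (10) with $c=s_b$. For each member, one of the two is tight.

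*Case 2: $m^\circ<w_t\le m$.* The same $b$ is clean. Use (10) with $c=s_b$, which is tight for all but at most $m^\circ$ members.

In the remaining cases $w_t>m$. Let $i^*$ be the index given by Lemma 7 for $w_t$.

*Case 3: $i^*=r$.* If $A$ has fewer than $w_t$ members, use no bound. Otherwise its member $b$ of least $\nu$ is clean. Use (10) with $c=s_b$, which is tight for all but $32w_t$ members.

Over all scales, these three cases involve only three species per arc. We guess them and their positions once.

*Case 4: $i^*<r$.* The scales in this case are consecutive. Their indices $i^*$ form a non-decreasing sequence, which we guess among $2^{L+r}=n^{O(1)}$ possibilities. Draw $b^t$ uniformly from $W_{i^*}$. We require it to be a clean member with $s_{b^t}\ge c_{i^*}$. Except at the first such scale, we also require $|e_{b^{t-1}b^t}|\le\varepsilon_{t-1}$. At least $|W_{i^*}|/2-2w_t\ge|W_{i^*}|/4$ choices qualify.

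Let $c^t$ be the minimum of $s_{b^{t'}}$ over the scales $t'\le t$ in this case. Fewer than $32w_t$ members have $s_x>c^t$. We use (10) with $b^t$ and $c^t$, replacing $c^t$ by a number $\tilde c^t$ within $\varepsilon_t$ of it.

At the first scale, guess $c^t$ exactly. At later scales, $c^t=\min\{g_{b^{t-1}b^t},c^{t-1}\}$. This is within $\varepsilon_{t-1}$ of the known number $\min\{\gamma_{b^{t-1}b^t},\tilde c^{t-1}\}$. By (8), a suitable $\tilde c^t$ can therefore be guessed among $O(1)$ values.

All the choices for one arc succeed with probability $n^{-O(1)}$. At each scale, the arc uses at most two clean rows, which have errors above $\varepsilon_t$ on at most $2w_t$ species. For all other species, its bounds are evaluated to within $2\varepsilon_t$. At most $32w_t$ of its members have no tight bound. Summing over the arcs proves the lemma. □

### 3.3. Sampling landmarks

A *landmark* is a species $b$ together with an estimated position $\tilde\theta_b$. For a set $S_t$ of landmarks, we measure how badly a point $u$ fits a species $x$ by
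$$\Delta_t(u,x)=\max_{b\in S_t}\big|G(\tilde\theta_b,u)-\min\{\gamma_{bx},h(\tilde\theta_b)\}\big|.$$
An empty maximum is zero.

**Lemma 9.** *With probability $n^{-O(k^2)}$, we obtain landmark sets $S_t$ and regions $\Gamma\supseteq J_0\supseteq\dots\supseteq J_L=\varnothing$ such that, at every scale $t$:*

1. *fewer than $n_t$ species have $\theta_x\notin J_t$;*
2. *$\sum_{b\in S_t}\nu(b)\le2\sigma w_t\varepsilon_t^p$;*
3. *$\Delta_t(\theta_x,x)\le4\varepsilon_t+\max_{b\in S_t}|e_{bx}|$ for all $x$;*
4. *$|G(z,u)-G(z,\theta_x)|\le3\Delta_t(u,x)+3\Delta_t(\theta_x,x)+61\varepsilon_t$ for all $z\in J_t$, $u\in\Gamma$ and $x$.*

*Proof.* Start with $S_L=J_L=\varnothing$, and proceed by decreasing $t$. We obtain $S_t$ from $S_{t+1}$ by adding at most $\sigma$ landmarks that are clean at scale $t$ and have $\Gamma(\tilde\theta_b,\theta_b)\le2\varepsilon_t$. Since $w_{t+1}\varepsilon_{t+1}^p\le w_t\varepsilon_t^p/4$, this gives Property 2. Property 3 follows from (2).

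Call $x$ *good* if it is clean, $|\eta_t(x)-s_x|\le2\varepsilon_t$, and $|e_{bx}|\le\varepsilon_t$ for every $b\in S_{t+1}$. By Lemma 8 and Property 2 at scale $t+1$, fewer than $(1+34k'+\sigma)w_t=n_t/2$ species are not good.

A *witness* for $x$ is a point $u\in P\cap J_{t+1}$ such that
$$\Delta_{t+1}(u,x)\le2\varepsilon_t,\qquad h(u)\ge\eta_t(x)-2\varepsilon_t.$$
The algorithm computes the set $U$ of species without a witness. If $x$ is good and $\theta_x\in J_{t+1}$, then $\theta_x$ is a witness. Hence $|U|\le2n_{t+1}$.

Suppose that a good $x$ has a witness $u$. Property 4 at scale $t+1$, with $z=u$, gives $h(u)-G(u,\theta_x)\le13\varepsilon_t$. Therefore
$$\Gamma(u,\theta_x)=2\big(h(u)-G(u,\theta_x)\big)+s_x-h(u)\le30\varepsilon_t.\tag{12}$$

It remains to cover most of the good species in $U$. Let $\omega=n_t/(12k')$. For the analysis, sort the good members of each arc that lie in $U$ by $s_x$. Divide them into consecutive groups of size $\lceil\omega\rceil$, leaving one smaller remainder. There are at most $24Kk'$ groups, and each contains at least a $1/(24Kk')$ fraction of $U$. So $\sigma$ independent uniform samples from $U$ hit every group with probability at least $1/2$. If $U$ is empty, we take no samples.

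Guess which samples are good, and guess their arcs. Make each good sample $b$ a landmark, placed at the point of its arc whose depth is nearest to $\eta_t(b)$. On each arc, apply Lemma 5 to the new estimated positions. Let $J_t$ be the closed $30\varepsilon_t$-neighborhood of the union of $J_{t+1}$ and the resulting intervals.

Property 4 follows from Lemma 5, induction and the Lipschitz property of $G$, since $60\varepsilon_t+61\varepsilon_{t+1}\le61\varepsilon_t$.

By (12), a good species with $\theta_x\notin J_t$ belongs to $U$. On its arc, it lies in one of at most three intervals that contain the true position of no sampled good member. Such an interval contains no complete group, so it contains fewer than $2\omega$ good members from $U$. In total there are fewer than $6k'\omega=n_t/2$ such species. This proves Property 1.

Each scale succeeds with probability at least $\frac12(k'+1)^{-\sigma}=2^{-O(k^2)}$. □

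### 3.4. LP formulation and rounding

A *placement* is a map $\varphi:V\to P\cap J_0$. As $n_0=1$, the map $\theta$ is a placement. Let $G^\varphi$ be the matrix with entries $G(\varphi_x,\varphi_y)$, and define
$$\psi_t(u,x)=\big(\Delta_t(u,x)-4\varepsilon_t\big)_+,\qquad C(u,x)=\sum_tn_t\psi_t(u,x)^p,\qquad C(\varphi)=\sum_xC(\varphi_x,x).$$
Properties 2 and 3 of Lemma 9, together with $2\sigma\delta\le1$, give $C(\theta)\le F^p$.

The next lemma shows that this cost, which is a sum over single species, controls the error over all pairs.

**Lemma 10.** *Let $\varphi$ be a random placement such that, for all $x$ and $t$,*
$$\mathbb E\big[\#\{y:\varphi_y\notin J_t\}\bigm|\varphi_x\big]\le4n_t.\tag{13}$$
*Then $\mathbb E\|G^\varphi-G^\theta\|_p^p=O(\mathbb E\,C(\varphi)+F^p)$.*

*Proof.* Put $D_t(x)=3\psi_t(\varphi_x,x)+3\psi_t(\theta_x,x)+85\varepsilon_t$. By Lemma 9,
$$|G(z,\varphi_x)-G(z,\theta_x)|\le D_t(x)\qquad(z\in J_t).$$
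Let $Y_t$ be the set of species $x$ such that $\theta_x$ or $\varphi_x$ is outside $J_{t+1}$. These sets increase from $Y_{-1}=\varnothing$ to $Y_{L-1}=V$.

Given $x,y$, take the least $t$ with $x,y\in Y_t$. One of them, say $y$, has $\theta_y,\varphi_y\in J_t$. Taking $z=\varphi_y$ and $z=\theta_y$, and adding, we get $\Gamma(\varphi_y,\theta_y)\le2D_t(y)$. Hence
$$|G(\varphi_x,\varphi_y)-G(\theta_x,\theta_y)|\le\Gamma(\varphi_y,\theta_y)+|G(\varphi_x,\theta_y)-G(\theta_x,\theta_y)|\le2D_t(y)+D_t(x).$$
It follows that
$$\|G^\varphi-G^\theta\|_p^p=O\Big(\sum_t\sum_{x\in Y_t}|Y_t|\,D_t(x)^p\Big).$$
Both $D_t(x)$ and the event $x\in Y_t$ depend only on $\varphi_x$, and $\mathbb E[\,|Y_t|\mid\varphi_x]\le5n_{t+1}=O(n_t)$. The expectation is therefore $O(\mathbb E\,C(\varphi)+C(\theta)+\sum_tn_t^2\varepsilon_t^p)$. □

First compute a placement $\hat\varphi$ of minimum cost, subject to having at most $n_t$ species outside $J_t$ for every $t$. The regions are nested, so this is a minimum-cost flow problem. Since $\theta$ is feasible, Lemma 10 gives $\|G^{\hat\varphi}-G^\theta\|_p=O(F)$.

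Next we recover the hanging trees. Call a non-negative symmetric function $R$ on pairs of distinct species a *similarity* if $R_{xy}\ge\min\{R_{xz},R_{zy}\}$ for all distinct $x,y,z$. The function $R^*=g-G^\theta$ is a similarity, and it vanishes when $\theta_x\ne\theta_y$. The known function $\tilde R=(\gamma-G^{\hat\varphi})_+$ is within $O(F)$ of it.

Let $H=\max\tilde R$. The ultrametric $1+H-\min\{R^*,H\}$ is within $O(F)$ of $1+H-\tilde R$. Run the $\alpha$-approximation algorithm on the latter, subtract its output from $1+H$, and take the positive part. We obtain a similarity $R$ with
$$\|R-R^*\|_p=O(\alpha F).\tag{14}$$

For $\beta\ge0$, the relation "$x=y$ or $R_{xy}>\beta$" is an equivalence relation. Its classes, over all $\beta$, form a laminar family of at most $2n$ *clusters*, including the singletons.

Species in the same hanging tree must share a position, and $\hat\varphi$ does not ensure this. We correct it by a labeling problem. A *label* is a pair $\lambda=(Q,u_\lambda)$, where $Q$ is a cluster, $u_\lambda\in P\cap J_0$, and $|Q|\le2n_t$ whenever $u_\lambda\notin J_t$. It is *allowed* for $x$ if $x\in Q$ and $h(u_\lambda)\le\gamma_{xx}$. We solve the following linear program, in which $\mu_x$ is a probability distribution on the labels allowed for $x$:
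$$\min\ \sum_{x,\lambda}\mu_x(\lambda)\,C(u_\lambda,x)+\sum_{x\ne y}R_{xy}^p\,\|\mu_x-\mu_y\|_1\tag{15}$$
$$\sum_x\ \sum_{\lambda:\,u_\lambda\notin J_t}\mu_x(\lambda)\le n_t,\qquad0\le t\le L.\tag{16}$$

**Lemma 11.** *The optimum of (15)–(16) is $O(\alpha^pF^p)$.*

*Proof.* Say that a point $u$ *owns* a cluster if more than half of the species in that cluster have position $u$. Give $x$ the label $(Q,\theta_x)$, where $Q$ is the largest cluster containing $x$ that $\theta_x$ owns. By Property 1 of Lemma 9, these are allowed labels and (16) holds. The first sum in (15) is $C(\theta)\le F^p$.

Fix $x$ and $\beta$, and let $Q'$ be the class of $x$ at threshold $\beta$. If $\theta_x$ owns $Q'$, then all species of $Q'$ with position $\theta_x$ have the same label. Otherwise at least half of $Q'$ has a different position. In both cases,
$$\#\{y\in Q':\text{the labels of }x,y\text{ differ}\}\le2\,\#\{y\in Q':\theta_y\ne\theta_x\}.$$
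Integrate against $p\beta^{p-1}d\beta$ and sum over $x$. The second sum in (15) is then at most $4\sum_{\theta_x\ne\theta_y}R_{xy}^p\le4\|R-R^*\|_p^p$. Apply (14). □

To round, draw independent exponential variables $X_\lambda$ of mean one. Give $x$ the label $\Lambda_x$ that minimizes $X_\lambda/\mu_x(\lambda)$. The first two properties below are standard [12, 13].

**Lemma 12.** *We have $\Pr[\Lambda_x=\lambda]=\mu_x(\lambda)$ and $\Pr[\Lambda_x\ne\Lambda_y]\le\|\mu_x-\mu_y\|_1$. Moreover, for $\lambda\ne\lambda'$,*
$$\Pr[\Lambda_x=\lambda,\ \Lambda_y=\lambda']\le2\mu_x(\lambda)\mu_y(\lambda').$$

*Proof.* The first claim is the usual rule for the minimum of independent exponentials. For the second, note that both species choose $\lambda$ if
$$\frac{X_\lambda}{\min\{\mu_x(\lambda),\mu_y(\lambda)\}}<\frac{X_\kappa}{\max\{\mu_x(\kappa),\mu_y(\kappa)\}}\quad\text{for all }\kappa\ne\lambda.$$
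With $z=\|\mu_x-\mu_y\|_1/2$, these disjoint events have total probability at least $(1-z)/(1+z)\ge1-2z$.

For the third claim, substitute $X_\lambda=a\mu_x(\lambda)$ and $X_{\lambda'}=b\mu_y(\lambda')$, and integrate out the other variables. At each $(a,b)$, the density of the event is either zero or
$$\mu_x(\lambda)\mu_y(\lambda')\exp\Big(-\sum_\kappa\max\{a\mu_x(\kappa),b\mu_y(\kappa)\}\Big).$$
The sum is at least $\max\{a,b\}$, and $\int_0^\infty\!\int_0^\infty\exp(-\max\{a,b\})\,da\,db=2$. □

*Proof of Theorem 1.* Let $\varphi_x$ be the point in the label $\Lambda_x$. Condition on $\Lambda_x=\lambda$. By Lemma 12 and (16), the expected number of species placed outside $J_t$ with other labels is at most $2n_t$. If $u_\lambda\notin J_t$, then at most $2n_t$ species can have the label $\lambda$ itself. So (13) holds, and Lemmas 10 and 11 give $\mathbb E\|G^\varphi-G^\theta\|_p^p=O(\alpha^pF^p)$.

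For each label $\lambda$ in use, hang from $u_\lambda$ a tree on the species with that label. Give it depths $\gamma_{xx}$ and products
$$\hat g_{xy}=\min\{h(u_\lambda)+R_{xy},\ \gamma_{xx},\ \gamma_{yy}\}.$$
These products form a similarity and are at least $h(u_\lambda)$. The tree is therefore obtained by taking one path per species and gluing the paths of $x$ and $y$ down to depth $\hat g_{xy}$.

The output has at most $k$ reticulations. Species with different labels have $\hat g_{xy}=G^\varphi_{xy}$. Since $g_{xy}\le\min\{\gamma_{xx},\gamma_{yy}\}$, every pair $x\ne y$ satisfies
$$|\hat g_{xy}-g_{xy}|\le|G^\varphi_{xy}-G^\theta_{xy}|+|R_{xy}-R^*_{xy}|+R_{xy}\mathbf 1[\Lambda_x\ne\Lambda_y].$$
By (14) and Lemmas 11 and 12, we get $\mathbb E\|\hat g-g\|_p^p=O(\alpha^pF^p)$. By Markov's inequality and (9), with probability at least $1/2$ the distortion is
$$2\|\hat g-\gamma\|_p=O(\alpha F)=O(k^{4/p}\alpha\,\mathrm{OPT}).$$

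The earlier choices all succeed with probability $n^{-O(k^2)}$ divided by a polynomial in the input size. We repeat the trial accordingly, discard any trial in which a step is infeasible, and return the network of least distortion. □

## 4. Level-$k$ networks under $\ell_\infty$ distortion

For the maximum error, one scale is enough and the blocks can be found one at a time. Fix the correct triple from Lemma 3, and put $\varepsilon=3E$. Let $N$ be the level-$k$ network that the lemma provides, so that $\|g-\gamma\|_\infty\le\varepsilon$.

A *split* of a set $S\subseteq V$ consists of a core with at most $k$ reticulations, a partition of $S$ into at least two parts, and a point $u_X$ of the core for each part $X$, such that:

- $|G(u_X,u_Y)-\gamma_{xy}|\le37\varepsilon$ whenever $x\in X$, $y\in Y$ and $X\ne Y$;
- $h(u_X)\le\gamma_{xx}$ and $h(u_X)\le\gamma_{xy}+37\varepsilon$ whenever $x,y\in X$.

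These conditions can be checked from the data.

**Lemma 13.** *For every $S$ with $|S|\ge2$, a split can be found by checking $n^{O(k^2)}$ candidates.*

*Proof.* Let $z$ be the last vertex of $N$ that lies on every undirected path from the root to $S$. There are two cases.

- If $S$ meets several components of $N-z$, group its species by component. Take a core made of two parallel edges of length $h(z)$ from the root to $z$, and let $z$ be the *exit* of every group.
- Otherwise the paths from $z$ to $S$ enter a common block, and they leave it at two or more exits. Group the species by exit. Take as core this block together with an edge of length $h(z)$ from the root to $z$.

Hang each group from its exit as a star. Place the center of the star at depth $\min g_{xy}$, taken over $x,y$ in the group, and keep the depths of the species. This network has at most $k$ reticulations, and its products are in $\mathcal D$.

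Lemma 4 now gives a listed pair $(\Gamma,P)$ and positions $\theta_x\in P$ that are constant on groups. They satisfy $g_{xy}=G(\theta_x,\theta_y)$ between groups and $g_{xy}\ge h(\theta_x)$ within groups. In particular, (2) holds.

Apply Lemma 5 to the positions on each arc. This gives $O(k)$ species $b$ and a region $J$ containing all positions. Enumerate the listed pairs, these species and their positions. For each choice, let $U_x$ be the set of points $u\in P\cap J$ with $h(u)\le\gamma_{xx}$ and
$$\big|G(\theta_b,u)-\min\{\gamma_{bx},h(\theta_b)\}\big|\le\varepsilon\quad\text{for all }b.$$
For the correct choice, $\theta_x\in U_x$. Two applications of Lemma 5 then give
$$|G(u,u')-G(\theta_x,\theta_y)|\le12\varepsilon\qquad(u\in U_x,\ u'\in U_y).\tag{17}$$

Choose any $\varphi_x\in U_x$, and join $x$ to $y$ if $\gamma_{xy}>G(\varphi_x,\varphi_y)+13\varepsilon$. By (17), no edge joins different groups. So this graph has at least two components, and for each component $X$ we can choose $u_X\in\bigcap_{x\in X}U_x$.

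For $x,y$ in different components $X,Y$, (17) gives
$$-13\varepsilon\le\gamma_{xy}-G(u_X,u_Y)\le37\varepsilon.$$
For $x,y\in X$, it gives $h(u_X)=G(u_X,u_X)\le\gamma_{xy}+13\varepsilon$. Thus the components form a split. □

*Proof of Theorem 2.* We recursively construct a rooted level-$k$ network on $S$, with depths $\gamma_{xx}$ and products within $37\varepsilon$ of $\gamma$. A single species needs only one edge.

Otherwise, find any split and recurse on its parts. In the network returned for a part $X$, contract all points of depth at most $h(u_X)$ to one vertex, and identify that vertex with $u_X$. Neither the contraction nor the gluing at a single vertex takes the level above $k$.

A product $\hat g_{xy}$ within $X$ becomes $\max\{\hat g_{xy},h(u_X)\}$, and a product between parts is $G(u_X,u_Y)$. Both are within $37\varepsilon$ of $\gamma_{xy}$, so errors do not accumulate.

Starting from $V$, the recursion uses at most $n-1$ splits. Its output has distortion at most $74\varepsilon=O(\mathrm{OPT})$. We run it for every triple of Lemma 3, abandon any run that fails to find a split, and return the best network. □

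## 5. Open problems

The ratio in Theorem 1 depends on $k$, and so does the exponent of the running time in both theorems. Can either dependence be removed?

For finite $p$, our method needs a bound on the total number of reticulations. Is there a constant-factor approximation for the closest level-1 network under additive distortion?

Finally, we have treated only undirected networks with shortest-path distances. The same questions arise for directed networks in which a distance is an average over the displayed trees, and for the non-contractive model of [1].
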